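# On the largest eigenvalue of a root-concave symmetric tensor

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The largest eigenvalue of a symmetric nonnegative tensor of order $m$ is the value of a convex program, because the associated form is a concave function of $x_1^m,\ldots,x_n^m$. We ask which real symmetric tensors have this property, called root-concavity here, and what it implies on its own. It is shown that (i) a root-concave tensor is weakly irreducible if and only if it has a unique positive eigenvector up to scale, although its map need not preserve order; (ii) root-concavity is equivalent to the minimax theorem holding for all diagonal perturbations; (iii) the convex program gives the largest H-eigenvalue of every root-concave tensor of order $m$ if and only if $m\le5$; and (iv) a symmetric tensor of order three is root-concave if and only if, after a shift, it maps the nonnegative orthant into itself. For symmetric tensors that map the orthant into itself, the largest eigenvalue with a nonnegative eigenvector can therefore be approximated in polynomial time when $m=3$. This problem is NP-hard for each $m\ge4$.

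KEY WORDS: eigenvalue; symmetric tensor; Perron–Frobenius theorem; copositive matrix; convex optimization

## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\ldots i_m})$ be a real symmetric tensor of order $m\ge2$ and dimension $n$. Its entries may have either sign. We write

$$f(x)=\sum_{i_1,\ldots,i_m=1}^n a_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m},\qquad (\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\tag{1.1}$$

so that $\nabla f(x)=m\mathcal Ax^{m-1}$. Let $x^{[\alpha]}=(x_1^\alpha,\ldots,x_n^\alpha)^T$.

*Definition 1.1* ([1, 2])
A number $\mu$ is an eigenvalue of $\mathcal A$, with eigenvector $x\ne0$, if $\mathcal Ax^{m-1}=\mu x^{[m-1]}$. It is an H-eigenvalue if $x$ can be taken real.

We study the problem

$$\lambda(\mathcal A)=\max\Big\{f(x):\ \sum_{i=1}^n x_i^m=1,\ x\ge0\Big\}.\tag{1.2}$$

With $y=x^{[m]}$, this is the maximization of $g(y)=f(y^{[1/m]})$ over the standard simplex.

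*Definition 1.2*
A symmetric tensor $\mathcal A$ is *root-concave* if $g$ is concave on the nonnegative orthant.

The Perron–Frobenius theorem for nonnegative tensors was established in [3, 4]. For symmetric nonnegative tensors, Zhou, Qi and Wu [5] proved that $\lambda(\mathcal A)$ is the spectral radius, that the minimax theorem needs no irreducibility assumption, and that weak irreducibility is equivalent to having a unique positive eigenvector; see also [6]. Using a theorem of Baratchart, Berthod and Pottier [7], they also showed that these tensors are root-concave. Their proofs of the spectral properties do not use concavity. This suggests a question: *which symmetric tensors are root-concave, and does concavity alone force the spectral properties?*

For matrices nothing new arises, since root-concavity means that the off-diagonal entries are nonnegative. For tensors, the uniqueness and minimax theorems known to us require the map $x\mapsto\mathcal Ax^{m-1}$ to preserve order, possibly after a shift [3, 4, 8, 9]. Hu, Li and Qi [10] obtained hidden convexity from a sign condition on all off-diagonal entries. The W-tensors of [11] allow some negative entries in a tree-like pattern, and their largest H-eigenvalue is computed there for even orders. Friedland and Gaubert [12] proved that (1.2) can be approximated in polynomial time for nonnegative tensors.

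This paper shows that neither a sign pattern nor order preservation is needed. After the preliminaries in Section 2, we prove in Section 3 that the uniqueness and minimax theorems hold for all root-concave tensors, and we find the orders in which $\lambda(\mathcal A)$ must be the largest H-eigenvalue. We then characterize root-concavity in order three (Theorem 3.4). In particular, *every cubic form that is nondecreasing in each variable on the orthant is a concave function of the cubes of its variables.* The corresponding statement fails in every higher degree. Section 4 gives the algorithmic consequences.

We write $P_n$ for the nonnegative orthant, $int(P_n)$ for its interior, $e_i$ for the coordinate vectors and $\mathcal I$ for the unit tensor. For $s\in\Re$, let $s_\pm=\max\{\pm s,0\}$.

## 2. PRELIMINARIES

In this section, we collect elementary facts about Problem (1.2) and show that the root-concave class is large.

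### 2.1. Symmetric tensors

The graph of $\mathcal A$ joins $i\ne j$ when some nonzero entry has both among its indices. The tensor is *weakly irreducible* if this graph is connected, which includes the case $n=1$.

Let $I_1,\ldots,I_d$ be the components of the graph and $\mathcal A_{I_1},\ldots,\mathcal A_{I_d}$ the induced tensors. As in [5], both $f$ and the eigenvalue equation split over these blocks. By homogeneity,

$$\lambda(\mathcal A)=\max_{1\le j\le d}\lambda(\mathcal A_{I_j}).\tag{2.3}$$

We call $\mathcal A$ *orthant-preserving* if $\mathcal Ax^{m-1}\in P_n$ for all $x\in P_n$. We call it *order-preserving* if $0\le x\le z$ implies $\mathcal Ax^{m-1}\le\mathcal Az^{m-1}$. The next lemma follows the argument of Lemma 3.1 of [5].

*Lemma 2.1*
Let $\mathcal A$ be symmetric. An eigenvalue with a nonnegative eigenvector is at most $\lambda(\mathcal A)$. Every solution $p$ of (1.2) satisfies $(\mathcal Ap^{m-1})_i=\lambda(\mathcal A)p_i^{m-1}$ whenever $p_i>0$. If $p$ is positive or $\mathcal A$ is orthant-preserving, then $p$ is an eigenvector.

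*Proof*
A nonnegative eigenvector $x$ has eigenvalue $f(x)/\sum_ix_i^m$. The vector $p$ maximizes $f(x)-\lambda(\mathcal A)\sum_i x_i^m$ over $P_n$. The first-order conditions give the stated equality when $p_i>0$, and $(\mathcal Ap^{m-1})_i\le0$ when $p_i=0$. □

### 2.2. Root-concave tensors

For $x_i\ne0$, put $r_i(x)=(\mathcal Ax^{m-1})_i/x_i^{m-1}$. If $x>0$ and $y=x^{[m]}$, then $\nabla g(y)=r(x)$ and $g(y)=r(x)^Ty$. The following is the finite-dimensional form of a known equivalence between hidden convexity and Picone's inequality; see [13].

*Lemma 2.2*
A symmetric tensor $\mathcal A$ is root-concave if and only if

$$f(z)\le\sum_{i=1}^n r_i(x)z_i^m\qquad\text{for all }x\in int(P_n),\ z\in P_n.\tag{2.4}$$

*Proof*
Inequality (2.4) says that $g$ lies below its tangent plane at every interior point. Since $g$ is continuous on $P_n$, this is equivalent to concavity. □

Differentiating one monomial at a time gives, for $x>0$ and $u\in\Re^n$,

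$$-m^2\frac{d^2}{dt^2}\,g\big(y_1(1+tu_1),\ldots,y_n(1+tu_n)\big)\Big|_{t=0}=Q_f(x,u):=\sum_{i<j}x_ix_j\,\partial_i\partial_jf(x)\,(u_i-u_j)^2.\tag{2.5}$$

Thus $\mathcal A$ is root-concave if and only if $Q_f\ge0$. This condition does not involve the diagonal entries. It holds for order-preserving symmetric tensors, since their mixed derivatives are nonnegative. It also holds for many others.

*Proposition 2.1*
Let $f$ be any form of degree $m$, and let $w(x)=\sum_{i\ne j}x_ix_j^{m-1}$. Let $\nu$ be the sum of the absolute values of the negative coefficients of $f$. If $K\ge m\nu$, then the tensor of $f+Kw$ is root-concave.

*Proof*
Consider a monomial $x^\alpha$ involving at least two variables. Given $x>0$, let $x_\ell$ be the largest of these variables. Then $x^\alpha\le x_ix_\ell^{m-1}$ whenever $\alpha_i>0$. Hence

$$\begin{aligned}Q_{x^\alpha}&=x^\alpha\sum_{i<j}\alpha_i\alpha_j(u_i-u_j)^2\le m\,x^\alpha\sum_i\alpha_i(u_i-u_\ell)^2\\&\le m(m-1)\sum_{i\ne\ell}x_ix_\ell^{m-1}(u_i-u_\ell)^2\le mQ_w.\end{aligned}$$

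Since $Q_{x^\alpha}\ge0$ and $Q_{x_i^m}=0$, linearity gives $Q_{f+Kw}\ge(K-m\nu)Q_w\ge0$. □

So all entries of a root-concave tensor, except the $a_{ij\ldots j}$ with $i\neq j$ and their permutations, can be negative at once. For $m,n\ge3$, such a tensor has $\partial_1\partial_2f(e_3)<0$, and no diagonal perturbation makes it order-preserving.

## 3. SPECTRAL PROPERTIES OF ROOT-CONCAVE TENSORS

In this section, we prove the main results, Theorems 3.1–3.5. Given a partition $\{I,J\}$ of $\{1,\ldots,n\}$ into nonempty sets, write

$$f=f_0+f_1+\cdots+f_m,\qquad h=f_1+\cdots+f_{m-1},\tag{3.6}$$

where $f_k(x_I,x_J)$ has degree $k$ in $x_I$ and degree $m-k$ in $x_J$. The next lemma takes the place of a sign condition on the entries.

*Lemma 3.1*
Let $\mathcal A$ be root-concave.

(1) The polynomials $h$, $f_1$ and $f_{m-1}$ are nonnegative on $P_n$.

(2) Suppose $h\not\equiv0$, and let $k\le m-1$ be the largest index with $f_k\not\equiv0$. Then, for each $x_I\ge0$, the function $y_J\mapsto f_k(x_I,y_J^{[1/m]})$ is nonnegative and concave for $y_J\ge0$.

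*Proof*
A concave function that is homogeneous of degree one is superadditive. Hence $g(y_I,y_J)\ge g(y_I,0)+g(0,y_J)$, that is, $h\ge0$. For the index $k$ in (2),

$$f_k(x_I,x_J)=\lim_{t\downarrow0}\frac{h(x_I,tx_J)}{t^{m-k}}=\lim_{t\downarrow0}\frac{g(y_I,t^my_J)-g(y_I,0)}{t^{m-k}}.$$

The first limit gives nonnegativity, and the second gives concavity in $y_J$. In particular, $f_{m-1}\ge0$, whether or not it vanishes identically. Exchanging $I$ and $J$ gives $f_1\ge0$. □

*Theorem 3.1*
Let $\mathcal A$ be root-concave.

(1) Every positive eigenvector has eigenvalue $\lambda(\mathcal A)$.

(2) If $\mathcal A$ is weakly irreducible, then (1.2) has exactly one solution, and this solution is positive.

(3) $\lambda(\mathcal A)$ is the largest eigenvalue that has a nonnegative eigenvector.

(4) $\mathcal A$ is weakly irreducible if and only if it has exactly one positive eigenvector up to scale.

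*Proof*
Write $\lambda=\lambda(\mathcal A)$. If $x>0$ has eigenvalue $\mu$, then (2.4) gives $\lambda\le\mu$, and Lemma 2.1 gives $\mu\le\lambda$. This proves (1).

For (2), let $p$ be a solution with support $J$, and suppose that the complement $I$ is nonempty. Weak irreducibility gives $h\not\equiv0$. Let $k$ be as in Lemma 3.1. For a vector $z\ge0$ indexed by $I$ and for $t>0$,

$$0\le h(tz,p_J)=f(tz,p_J)-\lambda-t^mf(z,0)\le t^m\Big(\lambda\sum_{i\in I}z_i^m-f(z,0)\Big).$$

So $h(tz,p_J)$ is a polynomial in $t$ of degree less than $m$ that is $O(t^m)$ as $t\downarrow0$. It is therefore zero, and $f_k(z,p_J)=0$.

By Lemma 3.1, $y_J\mapsto f_k(z,y_J^{[1/m]})$ is nonnegative and concave. It vanishes at the interior point $p_J^{[m]}$, so it vanishes identically. As $z\ge0$ was arbitrary, $f_k\equiv0$, a contradiction. Hence every solution is positive.

Suppose now that $g$ has two distinct maximizers on the simplex. Both are positive, and $g=\lambda$ on the segment joining them. Extend this segment to a chord of the simplex. Since $g$ is real analytic on the open chord, it equals $\lambda$ there, and by continuity also at the endpoints. An endpoint has a zero coordinate, which we have just excluded. This proves (2).

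By (2) and Lemma 2.1, each block $\mathcal A_{I_j}$ has a positive eigenvector with eigenvalue $\lambda(\mathcal A_{I_j})$. Extending it by zeros and using (2.3) proves (3).

If $\mathcal A$ is weakly irreducible, then by (1) every normalized positive eigenvector solves (1.2), so there is exactly one. If $\mathcal A$ is not weakly irreducible and has a positive eigenvector, then doubling one block gives a nonproportional positive eigenvector. This proves (4). □

*Theorem 3.2*
For a symmetric tensor $\mathcal A$, the following statements are equivalent.

(a) $\mathcal A$ is root-concave.

(b) For every real diagonal tensor $\mathcal D$, the tensor $\mathcal B=\mathcal A+\mathcal D$ satisfies

$$\min_{x\in int(P_n)}\ \max_i\frac{(\mathcal Bx^{m-1})_i}{x_i^{m-1}}=\lambda(\mathcal B)=\max_{x\in P_n\setminus\{0\}}\ \min_{i:\,x_i>0}\frac{(\mathcal Bx^{m-1})_i}{x_i^{m-1}}.\tag{3.7}$$

(c) For every real diagonal tensor $\mathcal D$, every positive eigenvector of $\mathcal A+\mathcal D$ has eigenvalue $\lambda(\mathcal A+\mathcal D)$.

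*Proof*
Assume (a). Then $\mathcal B$ is root-concave, so (c) follows from Theorem 3.1.

By (2.4), the inner maximum in (3.7) is at least $\lambda(\mathcal B)$. By (2.3), equality holds at the vector assembled from positive eigenvectors of the blocks of $\mathcal B$. The inner minimum in (3.7) is at most the average of the ratios with weights $x_i^m$, which is at most $\lambda(\mathcal B)$. Lemma 2.1 gives a vector attaining this bound. Hence (b) holds.

Conversely, fix $x>0$ and give $\mathcal D$ the diagonal entries $-r_i(x)$. Then $\mathcal Bx^{m-1}=0$, so either (b) or (c) gives $\lambda(\mathcal B)\le0$. This is (2.4), and (a) follows. □

We next compare $\lambda(\mathcal A)$ with eigenvalues whose eigenvectors change sign.

*Theorem 3.3*
If $\mathcal A$ is root-concave and $m\le5$, then $\lambda(\mathcal A)$ is its largest H-eigenvalue. For every $m\ge6$, this fails for some root-concave tensor of dimension two.

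*Proof*
Let $x$ be a real eigenvector with eigenvalue $\mu$ and $\sum_i|x_i|^m=1$. By Lemma 2.1, we may assume that $x$ has entries of both signs. Take $I=\{i:x_i<0\}$ in (3.6), and put $F_k=f_k(|x|)$.

Multiply the $i$th eigenvalue equation by $x_i$ if $m$ is even and by $|x_i|$ if $m$ is odd, and sum over $i$. Euler's identity, applied to $x_I$ and to $x_J$, gives

$$\mu=\sum_{k=0}^m\theta_kF_k,\qquad\theta_k=\begin{cases}(-1)^k,&m\text{ even},\\(-1)^k(1-2k/m),&m\text{ odd}.\end{cases}\tag{3.8}$$

For $m=2,3,4,5$, the difference $f(|x|)-\mu$ is therefore, respectively,

$$2F_1,\qquad\tfrac43(F_1+F_2),\qquad2(F_1+F_3),\qquad\tfrac45\big(F_1+F_4+h(|x|)\big).$$

Each is nonnegative by Lemma 3.1. So $\mu\le f(|x|)\le\lambda(\mathcal A)$, and $\lambda(\mathcal A)$ is an H-eigenvalue by Theorem 3.1.

For $m\ge6$, let $\varphi(x_1,x_2)=\sum_{k=2}^4c_kx_1^kx_2^{m-k}$, where

$$c_2=\frac1{2(m-2)},\qquad c_3=-\frac2{3(m-3)},\qquad c_4=\frac1{4(m-4)}.$$

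Then $\partial_1\partial_2\varphi=x_1x_2^{m-5}(x_1-x_2)^2$. By (2.5), the tensor of $f=\varphi(x_1,x_2)+\varphi(x_2,x_1)$ is root-concave. Since $f$ is invariant under exchanging the variables, $(1,1)^T$ and $(-1,1)^T$ are eigenvectors.

By Theorem 3.1, the first has eigenvalue $\lambda(\mathcal A)=\sum_kc_k$. By (3.8) and $\theta_k=\theta_{m-k}$, the second has eigenvalue $\mu=\sum_k\theta_kc_k$. For even $m$, we get $\mu-\lambda(\mathcal A)=-2c_3>0$. For odd $m\ge7$,

$$\mu-\lambda(\mathcal A)=\frac2m\Big(\frac23-\frac1{m-2}-\frac1{m-4}\Big)>0.\qquad\square$$

### 3.1. Tensors of order three

In this subsection, we show that for $m=3$ the second-order condition $Q_f\ge0$ reduces to a first-order condition on the boundary of $P_n$. Recall that a symmetric matrix $C$ is *copositive* if $z^TCz\ge0$ for all $z\ge0$.

*Theorem 3.4*
For a symmetric tensor $\mathcal A$ of order three, the following statements are equivalent.

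(a) $\mathcal A$ is root-concave.

(b) For each $i$, the matrix $(a_{ijk})_{j,k\ne i}$ is copositive. That is, $(\mathcal Az^2)_i\ge0$ whenever $z\ge0$ and $z_i=0$.

(c) $\mathcal A+s\mathcal I$ is orthant-preserving for some real $s$.

*Proof*
The case $n=1$ is trivial, so let $n\ge2$. Lemma 3.1 with $I=\{i\}$ gives $f_1\ge0$, so (a) implies (b). Clearly (c) implies (b).

If (b) holds, then $a_{iij}=(\mathcal Ae_i^2)_j\ge0$ for $j\ne i$. Hence, for $x\ge0$,

$$(\mathcal Ax^2)_i=a_{iii}x_i^2+2x_i\sum_{j\ne i}a_{iij}x_j+\sum_{j,k\ne i}a_{ijk}x_jx_k\ge a_{iii}x_i^2.$$

This gives (c) with $s=-\min_ia_{iii}$.

It remains to show that (b) implies (a). For $m=3$, formula (2.5) reads

$$Q_f(x,u)=\sum_{i,j,k}a_{ijk}x_ix_jx_k\big[(u_i-u_j)^2+(u_j-u_k)^2+(u_k-u_i)^2\big].\tag{3.9}$$

Define

$$\kappa(s,t)=\sum_\pm\Big(s_\pm t_\pm+\int_0^\infty\mathbf 1[s_\pm>\tau]\,\mathbf 1[t_\pm>\tau]\,2\tau\,d\tau\Big).\tag{3.10}$$

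Thus $\kappa(s,t)=st+\min\{s^2,t^2\}$ if $st>0$, and $\kappa(s,t)=0$ otherwise. For all real $a,b,c$, we claim that

$$(a-b)^2+(b-c)^2+(c-a)^2=\kappa(b-a,c-a)+\kappa(a-b,c-b)+\kappa(a-c,b-c).\tag{3.11}$$

Both sides are symmetric in $a,b,c$, so we may assume $p=b-a\ge0$ and $q=c-b\ge0$. The three terms on the right are then $p(p+q)+p^2$, $0$ and $q(p+q)+q^2$. Their sum is $p^2+q^2+(p+q)^2$, as claimed.

Insert (3.11) into (3.9). Because $\mathcal A$ is symmetric, the three terms contribute equally, so

$$Q_f(x,u)=3\sum_ix_i\sum_{j,k}a_{ijk}x_jx_k\,\kappa(u_j-u_i,u_k-u_i).$$

Define vectors $v^{i,\pm}$ and $w^{i,\pm}(\tau)$ by

$$v^{i,\pm}_j=x_j(u_j-u_i)_\pm,\qquad w^{i,\pm}_j(\tau)=x_j\,\mathbf 1[(u_j-u_i)_\pm>\tau].$$

By (3.10),

$$Q_f(x,u)=3\sum_ix_i\sum_\pm\Big(\big(\mathcal A(v^{i,\pm})^2\big)_i+\int_0^\infty\big(\mathcal A(w^{i,\pm}(\tau))^2\big)_i\,2\tau\,d\tau\Big).$$

These vectors are nonnegative and have $i$th coordinate zero. By (b), every term is nonnegative, so $\mathcal A$ is root-concave. □

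Combining Theorems 3.1–3.4 gives the following result.

*Corollary 3.1*
Let $\mathcal A$ be a symmetric orthant-preserving tensor of order three. Then $\lambda(\mathcal A)$ is its largest H-eigenvalue, has a nonnegative eigenvector, and satisfies (3.7). No other eigenvalue has a positive eigenvector. There is exactly one positive eigenvector up to scale if and only if $\mathcal A$ is weakly irreducible.

*Remark 1*
Let $n=3$, $a_{iii}=0$, $a_{iij}=1$ for $i\ne j$, and $a_{123}=-1$. Then

$$(\mathcal Ax^2)_i=(x_j-x_k)^2+2x_i(x_j+x_k),\qquad\{i,j,k\}=\{1,2,3\}.$$

Corollary 3.1 applies, and $\lambda(\mathcal A)=4$ with eigenvector $(1,1,1)^T$. The tensor is not order-preserving, since the first component drops from $1$ to $0$ between $(0,0,1)^T$ and $(0,1,1)^T$.

This example also marks two limits of the theory. First, with $\omega=e^{2\pi\sqrt{-1}/3}$, the vector $(1,\omega,\omega^2)^T$ has eigenvalue $-5$. So $\lambda(\mathcal A)$ need not be the spectral radius over all complex eigenvectors. Second, $(0,1,1)^T$ has eigenvalue $3$, although no off-diagonal entry vanishes. So Theorem 3.5 of [5], on uniqueness among nonnegative eigenvectors, does not extend.

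*Remark 2*
Symmetry is needed in Corollary 3.1. The nonsymmetric tensor with $\mathcal Ax^2=\big((3x_1-x_2)^2,(3x_2-x_1)^2\big)^T$ preserves the orthant. Its positive eigenvectors $(1,1)^T$ and $(1,3+2\sqrt2)^T$ have eigenvalues $4$ and $8$.

### 3.2. Orthant-preserving tensors of higher order

*Lemma 3.2*
Let $m\ge4$, $N\ge1$, $0<\varepsilon\le1$ and $|b_{ij}|\le N$. Put $K=mN/\varepsilon$ and $M=nNK^{m-2}$. Then the symmetric tensor of

$$f(x)=\sum_{i\ne j}b_{ij}x_i^2x_j^{m-2}+\varepsilon\sum_{i\ne j}x_ix_j^{m-1}+M\sum_ix_i^m\tag{3.12}$$

is orthant-preserving.

*Proof*
Since $m\ge4$, for $x\ge0$ we have

$$\partial_if(x)\ge mMx_i^{m-1}+\sum_{j\ne i}\Big(\varepsilon x_j^{m-1}-mNx_i\max\{x_i,x_j\}^{m-2}\Big).$$

A summand is nonnegative if $x_j\ge Kx_i$. Otherwise it is at least $-mNK^{m-2}x_i^{m-1}$. The choice of $M$ gives $\partial_if(x)\ge0$. □

*Theorem 3.5*
For each $m\ge4$, some weakly irreducible symmetric orthant-preserving tensor of dimension two has two distinct eigenvalues with positive eigenvectors. In particular, it is not root-concave.

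*Proof*
In (3.12), take $n=N=2$, $b_{12}=b_{21}=-2$ and $\varepsilon=1$. Then $(1,1)^T$ has eigenvalue $M-1$, whereas $\lambda(\mathcal A)\ge f(e_1)=M$. By Lemma 2.1, a solution of (1.2) is an eigenvector. It is positive, because $e_1$ and $e_2$ are not eigenvectors. The last statement follows from Theorem 3.1(1). □

## 4. COMPUTING THE LARGEST EIGENVALUE

In this section, the order $m$ is fixed, the entries are rational, and time is measured in the Turing model. For both classes considered, $\lambda(\mathcal A)$ is the largest eigenvalue with a nonnegative eigenvector, by Theorem 3.1 and Lemma 2.1.

### 4.1. Convex programming method

We use the following result from Section 4.3 of [14]. Suppose a convex body is given by a weak membership oracle, together with a ball inside it and a ball containing it. Then the maximum of a linear function over the body can be approximated within $\delta$ in oracle time polynomial in the size of these data and $\log(1/\delta)$.

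*Theorem 4.1*
Given a root-concave tensor $\mathcal A$ and $\delta\in(0,1)$, one can compute $\lambda(\mathcal A)$ within $\delta$ in time polynomial in the input size and $\log(1/\delta)$. This applies to every symmetric orthant-preserving tensor of order three.

*Proof*
Let $C=1+\sum|a_{i_1\ldots i_m}|$, and replace $\mathcal A$ by $\mathcal A+C\mathcal I$. This increases $\lambda(\mathcal A)$ by $C$ and ensures $0\le g(y)\le2C\sum_iy_i$. By homogeneity, $\lambda(\mathcal A)$ is now the maximum of $t$ over the convex body

$$\Omega=\Big\{(y,t):\ y\ge0,\ \sum_iy_i\le1,\ -1\le t\le g(y)\Big\}.$$

This body contains the ball of radius $1/(4n)$ about $(\frac1{2n},\ldots,\frac1{2n},-\frac12)$, and it lies in the ball of radius $2C+1$ about the origin. Weak membership is decided in polynomial time by checking the linear constraints exactly and approximating the $m$th roots in $g$. □

*Remark 3*
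Theorem 4.1 assumes root-concavity and does not test it. Testing it is co-NP-hard already for $m=3$. Given a symmetric matrix $(c_{jk})$, add an index $0$ and set $a_{0jk}=c_{jk}$. For distinct $j,k\ge1$, set $a_{j00}=a_{jkk}=\sum_{p,q}|c_{pq}|$. Let all entries not determined by symmetry be zero.

For $i\ge1$, the matrix in Theorem 3.4(b) is diagonally dominant with nonnegative diagonal, and hence copositive. So $\mathcal A$ is root-concave exactly when $(c_{jk})$ is copositive, which is co-NP-complete to decide [15].

### 4.2. Hardness for orders at least four

The reduction below is in the spirit of Motzkin and Straus [16].

*Theorem 4.2*
For each fixed $m\ge4$, it is NP-hard to approximate $\lambda(\mathcal A)$ within additive error $1/5$ for symmetric orthant-preserving tensors of order $m$.

*Proof*
Let $G$ be a graph on $n$ vertices with stability number $\alpha$. Put $N=n(2n)^m$ and $\varepsilon=1/(4n)$. In (3.12), take $b_{ij}=-N$ if $ij$ is an edge, and $b_{ij}=1$ otherwise. The tensor has polynomial size and is orthant-preserving by Lemma 3.2.

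Denote the first sum in (3.12) by $H(x)$, and let $x$ be feasible for (1.2). For $0<k<m$, the arithmetic–geometric mean inequality gives $x_i^kx_j^{m-k}+x_j^kx_i^{m-k}\le x_i^m+x_j^m$. Hence, for every nonempty index set $T$,

$$\sum_{i,j\in T,\ i\ne j}x_i^kx_j^{m-k}\le|T|-1.\tag{4.13}$$

In particular, the term of (3.12) containing $\varepsilon$ lies in $[0,1/4]$.

Let $S=\{i:x_i>1/(2n)\}$, which is nonempty. If $S$ contains an edge, then

$$H(x)\le n-1-2N(2n)^{-m}<0.$$

Otherwise $|S|\le\alpha$. Each term of $H$ with an index outside $S$ is at most $(2n)^{-2}$, so (4.13) gives $H(x)\le\alpha-1+\frac14$.

On the other hand, the feasible vector that is constant on a maximum stable set and zero elsewhere has $H(x)=\alpha-1$. Therefore

$$\alpha-1\le\lambda(\mathcal A)-M\le\alpha-\tfrac12.$$

An approximation within $1/5$ determines $\alpha$, which is NP-hard to compute. □
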